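\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}
\newcommand{\xtil}{\tilde{x}}
\newcommand{\bmin}{b_{\mathrm{min}}}
\newcommand{\Csafe}{C_{\mathrm{safe}}}

\title{A Short Proof of Optimistic Safety for Online Convex Optimization with Unknown Linear Constraints}
\author{Claude}
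\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit online convex optimization (OCO) with unknown linear constraints.
Hutchinson, Chen and Alizadeh showed that, with high probability, their algorithm OSOCO has $\Octil(\sqrt{T})$ regret and never violates the constraints.
We give a simpler proof of this theorem, with smaller constants.
The rule that ends a phase of OSOCO already bounds the cost of safety in that phase, so neither the elliptic potential lemma nor the determinant-ratio lemma is needed.
The whole argument, confidence sets included, cites only the inequalities of Ville and Azuma--Hoeffding.
In dimension one we enlarge the confidence radius by a factor of at most $\sqrt{2}$, and we show that the original statement is false there without a correction.
\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich2003online}, a player commits to an action $x_t$ before seeing the convex cost $f_t$, and competes over $T$ rounds with the best fixed action.
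In the safe version of the problem, every action must also satisfy $A x_t \leq b$, where the matrix $A$ can be learned only from noisy measurements of $A x_t$.

For this version, \citet{hca} introduced \emph{Optimistically Safe OCO} (OSOCO).
Their main theorem gives $\Octil(\sqrt{T})$ regret and no violation with high probability.
OSOCO freezes its estimate of $A$ during a phase, and starts a new phase when the determinant of the Gram matrix doubles.
Their regret analysis tracks this determinant twice.
It does so phase by phase, to count restarts.
It also does so round by round, to bound the cost of safety: a determinant-ratio lemma replaces the frozen Gram matrix by the current one, and the elliptic potential lemma is then applied to the whole trajectory.

We show that the count of restarts is enough.
Because $\det(I+M) \geq 1 + \tr M$ for $M \succeq 0$, the actions of a phase have bounded total squared norm with respect to the \emph{frozen} matrix, however long the phase lasts.
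Safety therefore costs order $\sqrt{\tau}$ in a phase of length $\tau$, which only adds to the regret constant of the online algorithm run in that phase.
Our results are as follows:
\begin{itemize}
    \item We prove Theorem~1 of \citet{hca} for the same algorithm and under the same assumptions, with a smaller constant in each term (Theorem~\ref{thm:main}). In every dimension $d \geq 2$, the parameters are exactly theirs.
    \item For $d = 1$, we obtain their bound after slightly enlarging the confidence radius. With the original radius, the safety claim fails in this case (Proposition~\ref{prop:one}).
\end{itemize}

\subsection{Overview}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithm.
Section~\ref{sec:anal} states the theorem and the two lemmas behind it, and compares the new proof with the original.
The complete proof is Appendix~\ref{app:main}.
Appendix~\ref{app:one} contains the one-dimensional example, which the proof does not use.

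\subsection{Related work}

\paragraph{OCO with Unknown Static Constraints}
\citet{chaudhary} posed the problem and obtained $\Octil(T^{2/3})$ regret by exploring first.
Concurrently with \citet{hca}, \citet{sridharan} reached the rate $\sqrt{T}$ for linear constraints with a different algorithm, analyzed through online regression oracles and the eluder dimension.
The only earlier proof of the OSOCO guarantee that we know is the original one.
From it we keep the separation of the cost of safety from the optimistic regret, the count of phases, and the use of Azuma's inequality.

\paragraph{Safe Learning}
Scaling an optimistic action into a pessimistic set goes back to work of \citet{directional} on safe linear bandits, and is also used by \citet{gangrade}.
Our bound \eqref{eqn:gamma} on the scaling is the one in \citet{hca}.
We derive it more directly, from a tight constraint.

\paragraph{Least Squares and Potential Arguments}
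Updating only when the determinant doubles is due to \citet{abbasi}.
The inequality $\det(I+M) \geq 1 + \tr M$ is classical, and \citet[Lemma~29]{ruan} use it to extend the elliptic potential lemma to increments of higher rank.
Our observation is that a phase of OSOCO can be treated as one such increment, and the stopping rule then leaves no potential to track.
We claim no novelty for the confidence sets.
They are those of \citet{abbasi}, and we prove them by the method of mixtures \citep{robbins}, in the likelihood form described by \citet{kirschner}; see also \citet{flynn}.

\subsection{Notation}

We write $[n] = \{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_V = \sqrt{x^\top V x}$.
Inequalities between vectors are entrywise, $\preceq$ is the semidefinite order, and $\mathbf{1}$ is the all-ones vector.
Logarithms are natural unless a base is shown, and $\Octil$ hides logarithmic factors.

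\section{Problem Setup}
\label{sec:setup}

We work in the model of \citet{hca}.
The player knows a convex set $\Xc \subseteq \Rb^d$ and a vector $b \in \Rb^n$, but not the matrix $A \in \Rb^{n \times d}$, whose rows are $a_1^\top,\dots,a_n^\top$.
In round $t \in [T]$, an adversary uses the earlier actions to pick a convex cost $f_t : \Xc \to \Rb$.
Without seeing it, the player picks $x_t \in \Xc$, and is then shown $f_t$ and $y_t = A x_t + \epsilon_t$.
The goal is to remain in $\Yc = \{x \in \Xc : Ax \leq b\}$ while keeping the regret
\[
    R_T = \sum_{t=1}^T \big( f_t(x_t) - f_t(x^\star) \big)
\]
small, where $x^\star$ minimizes $\sum_{t=1}^T f_t$ over $\Yc$.
The following assumptions are in force throughout.

\begin{assumption}[Bounded gradients]
    Each $f_t$ is differentiable, with $\|\nabla f_t\| \leq G$ on $\Xc$. In particular, it is $G$-Lipschitz.
\end{assumption}

\begin{assumption}[Compact action set]
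    $\Xc$ is a closed subset of the ball of radius $D/2$ about the origin.
\end{assumption}

\begin{assumption}[Initial safe action]
    $\Xc$ contains the origin, and $\bmin = \min_i b_i$ is positive.
\end{assumption}

\begin{assumption}[Subgaussian noise]
    \label{ass:noise}
    Let $\Fc_t = \sigma(x_1,\epsilon_1,\dots,\epsilon_{t-1},x_t)$.
    Each $\epsilon_{t,i}$ is centered given $\Fc_t$, and $\Eb[e^{\nu \epsilon_{t,i}} \mid \Fc_t] \leq e^{\nu^2 \rho^2/2}$ for all $\nu \in \Rb$.
\end{assumption}

\begin{assumption}[Bounded constraint]
    $\max_i \|a_i\| \leq S$.
\end{assumption}

\section{Algorithm}
\label{sec:alg}

Algorithm~\ref{alg:osoco} restates OSOCO.
The original also has a tightening parameter $\kappa$, which is zero in the theorem and which we omit.

\begin{algorithm}[ht]
    \caption{OSOCO \citep{hca}}
    \label{alg:osoco}
\begin{algorithmic}[1]
    \STATE $t \leftarrow 1$.
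    \WHILE{$t \leq T$}
        \STATE Begin a phase: set $s \leftarrow t$ and start a fresh copy of $\Ac$ on $\Yc_s^o$.
        \WHILE{$t \leq T$ \textbf{and} $\det V_t \leq 2 \det V_s$}
            \STATE Let $\Ac$ draw $\xtil_t \in \Yc_s^o$.
            \STATE Play $x_t = \gamma_t \xtil_t$, where $\gamma_t = \max\{\mu \in [0,1] : \mu \xtil_t \in \Yc_s^p\}$.
            \STATE Observe $f_t$ and $y_t$, pass $f_t$ to $\Ac$, and set $t \leftarrow t+1$.
        \ENDWHILE
    \ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Details on OSOCO}

Given $\lambda > 0$, the Gram matrix and the ridge estimate before round $t$ are
\[
    V_t = \lambda I + \sum_{r<t} x_r x_r^\top,
    \qquad
    \hat{A}_t = \Big( \sum_{r<t} y_r x_r^\top \Big) V_t^{-1},
\]
and $\hat{a}_{t,i}^\top$ is the $i$th row of $\hat{A}_t$.
Given radii $\beta_t$, a phase that starts in round $s$ uses the width $w_s(x) = \beta_s \|x\|_{V_s^{-1}}$ and the pessimistic and optimistic sets
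\begin{align*}
    \Yc_s^p &= \{x \in \Xc : \hat{A}_s x + w_s(x) \mathbf{1} \leq b\}, \\
    \Yc_s^o &= \{x \in \Xc : \hat{A}_s x - w_s(x) \mathbf{1} \leq b\}.
\end{align*}
Both are compact and contain the origin, so $\gamma_t$ is well defined.
We identify a phase with its nonempty set of rounds.

\subsection{Requirements of Online Algorithm $\Ac$}

The subroutine $\Ac$ is a black box.
It draws $\xtil_t$ from a distribution $p_t$ that, like $f_t$, is determined by the past.

\begin{definition}[Regret Bound on $\Ac$]
    \label{def:reg}
    $\Ac$ has regret constant $C_\Ac$ if, whenever it is run on a nonempty compact set $\Kc \subseteq \Xc$, convex or not, its first $\tau$ rounds satisfy
    \[
        \sum_{t=1}^{\tau} \big( \Eb_{z \sim p_t}[f_t(z)] - f_t(x) \big) \leq C_\Ac \sqrt{\tau}
        \qquad \text{for all } \tau \leq T \text{ and } x \in \Kc.
    \]
    As in \citet{hca}, $C_\Ac$ may depend polylogarithmically on $T$.
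\end{definition}

\section{Analysis}
\label{sec:anal}

\subsection{High-probability Guarantees}

\begin{theorem}
    \label{thm:main}
    Let $\delta \in (0,1/2)$ and $T \geq 3$. Run Algorithm~\ref{alg:osoco} with $\lambda = \max(1,D^2)$ and
    \[
        \beta_t = \rho \sqrt{\max(d,2) \log\left( \frac{1 + (t-1)D^2/\lambda}{\delta/n} \right)} + \sqrt{\lambda} S.
    \]
    With probability at least $1 - 2\delta$, every action satisfies $A x_t \leq b$, and
    \begin{equation}
        \label{eqn:main}
        R_T \leq (\Csafe + C_\Ac) \sqrt{d T \log_2 T} + DG \sqrt{\tfrac{1}{2} T \log(1/\delta)},
    \end{equation}
    where $\Csafe = \sqrt{5}\, D G \beta_T / (2 \bmin)$.
\end{theorem}

Theorem~1 of \citet{hca} uses the radius $\beta_t^\circ$ that has $d$ in place of $\max(d,2)$, and it asserts the bound
\begin{equation}
    \label{eqn:orig}
    R_T \leq \frac{4DG}{\bmin} \beta_T^\circ \sqrt{3 d T \log T} + C_\Ac \sqrt{4 d T \log T} + 2DG \sqrt{2T \log(1/\delta)}.
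\end{equation}
We have $\beta_t = \beta_t^\circ$ for $d \geq 2$, and $\beta_t \leq \sqrt{2} \beta_t^\circ$ for $d = 1$.
Since $\log_2 T \leq \frac32 \log T$, the bound \eqref{eqn:main} implies \eqref{eqn:orig} term by term in every dimension.

The proof, given in Appendix~\ref{app:main}, treats one phase $P$ at a time.
With the martingale differences $Z_t = f_t(\xtil_t) - \Eb_{z \sim p_t}[f_t(z)]$, the regret in $P$ equals
\begin{equation}
    \label{eqn:split}
    \underbrace{\sum_{t \in P} \big( f_t(x_t) - f_t(\xtil_t) \big)}_{\text{Term I}}
    + \underbrace{\sum_{t \in P} \big( \Eb_{z \sim p_t}[f_t(z)] - f_t(x^\star) \big)}_{\text{Term II}}
    + \sum_{t \in P} Z_t.
\end{equation}
By Definition~\ref{def:reg}, Term~II is at most $C_\Ac \sqrt{|P|}$ as soon as $x^\star$ lies in the optimistic set.
The first lemma provides this, along with safety.

\begin{lemma}[Confidence Sets]
    \label{lem:conf}
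    In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$ we have $\Yc_t^p \subseteq \Yc \subseteq \Yc_t^o$ for all $t \in [T]$.
\end{lemma}

It follows from one Gaussian integral of the ridge objective.
The second lemma bounds Term~I in the same form as Term~II, and it holds for every outcome of the noise.

\begin{lemma}[Cost of Safety in a Phase]
    \label{lem:phase}
    In the setting of Theorem~\ref{thm:main}, every phase $P$ satisfies $\mathrm{Term\ I} \leq \Csafe \sqrt{|P|}$.
\end{lemma}

Two facts give this bound.
An action that has been scaled down makes a pessimistic constraint tight, so $1-\gamma_t$ is at most a multiple of $\|x_t\|_{V_s^{-1}}$.
The stopping rule then forces the squares of these norms to sum to at most $5/4$ over the phase.
Theorem~\ref{thm:main} follows by adding up at most $d \log_2 T$ phases.

\subsection{Comparison with the Original Proof}

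Table~\ref{tab:comp} lists the steps of the two proofs.
The original imports three results from \citet{abbasi}.
We replace two of them by the single line \eqref{eqn:trace}, and we prove the third in full.
No step of our regret bound compares two different weighted norms or follows the determinant from round to round.

\begin{table}[ht]
    \centering
    \small
    \begin{tabular}{p{0.27\textwidth}p{0.32\textwidth}p{0.28\textwidth}}
        \toprule
        Step & \citet{hca} & This paper \\
        \midrule
        Determinant-ratio lemma & Cites Lemma 12 & Not needed \\
        Elliptic potential lemma & Cites Lemma 11 & Not needed \\
        Confidence sets & Cites Theorem 2 & One Gaussian integral \\
        Bound on $\gamma_t$ & Builds a candidate scaling, checks it, rearranges & One tight constraint \\
        Comparator & A minimizer for each phase & $x^\star$ throughout \\
        Phase count and Azuma & Used & Used \\
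        \bottomrule
    \end{tabular}
    \caption{Ingredients of the two proofs. Numbered results refer to \citet{abbasi}.}
    \label{tab:comp}
\end{table}

\subsection{The One-dimensional Case}

The radius $\beta_t^\circ$ comes from the simplified form of Theorem~2 in \citet{abbasi}.
That form absorbs a term $2 \log(1/\delta)$ into $d \log(1/\delta)$, which requires $d \geq 2$.
The next proposition, proven in Appendix~\ref{app:one}, shows that no other argument can recover the original statement when $d = 1$.

\begin{proposition}
    \label{prop:one}
    There are an instance with $d = n = 1$, an algorithm $\Ac$ satisfying Definition~\ref{def:reg}, a horizon $T \geq 3$ and a $\delta \in (0,1/2)$ for which OSOCO with $\lambda = \max(1,D^2)$ and radius $\beta_t^\circ$ violates the constraint with probability at least $4\delta$.
\end{proposition}

\section{Future Work}

The bound \eqref{eqn:trace} uses nothing about OSOCO except its stopping rule.
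It may also shorten the analysis of other methods that restart an online learner when a determinant doubles, for example in control with unknown dynamics.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{NeurIPS}, 2011.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Chaudhary and Kalathil(2022)]{chaudhary}
S.~Chaudhary and D.~Kalathil.
Safe online convex optimization with unknown linear safety constraints.
In \emph{AAAI}, 2022. arXiv:2111.07430.

\bibitem[Flynn et~al.(2023)]{flynn}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
In \emph{NeurIPS}, 2023. arXiv:2309.14298.

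\bibitem[Gangrade and Saligrama(2025)]{gangrade}
A.~Gangrade and V.~Saligrama.
Constrained linear Thompson sampling.
arXiv:2503.02043, 2025.

\bibitem[Hutchinson et~al.(2024)]{directional}
S.~Hutchinson, B.~Turan, and M.~Alizadeh.
Directional optimism for safe linear bandits.
In \emph{AISTATS}, 2024. arXiv:2308.15006.

\bibitem[Hutchinson et~al.(2025)]{hca}
S.~Hutchinson, T.~Chen, and M.~Alizadeh.
Optimistic safety for online convex optimization with unknown linear constraints.
In \emph{AISTATS}, PMLR 258:2809--2817, 2025. arXiv:2403.05786.

\bibitem[Kirschner et~al.(2025)]{kirschner}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689, 2025.

\bibitem[Robbins(1970)]{robbins}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

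\bibitem[Ruan et~al.(2021)]{ruan}
Y.~Ruan, J.~Yang, and Y.~Zhou.
Linear bandits with limited adaptivity and learning distributional optimal design.
In \emph{STOC}, 2021. Lemma numbering follows arXiv:2007.01980.

\bibitem[Sridharan and Yoo(2025)]{sridharan}
K.~Sridharan and S.~W.~W. Yoo.
Online learning with unknown constraints.
In \emph{ICML}, 2025. arXiv:2403.04033.

\bibitem[Ville(1939)]{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Zinkevich(2003)]{zinkevich2003online}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} (High-probability Guarantees)}
\label{app:main}

We cite two textbook inequalities.
\begin{itemize}
    \item \emph{Ville} \citep{ville}. If $(M_t)$ is a nonnegative supermartingale with constant $M_1$, then with probability at least $1-\alpha$ we have $M_t \leq M_1/\alpha$ for all $t$.
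    \item \emph{Azuma--Hoeffding} \citep[Lemma~A.7]{cbl}. If each martingale difference $Z_t$ lies in an interval of length $L$ determined by the past, then $\sum_{t=1}^T Z_t \leq L \sqrt{T \log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}
We also note that $x_r x_r^\top \preceq (D^2/4) I$, $\lambda \geq D^2$ and $T \geq 3$ give, for $t \in [T]$,
\begin{equation}
    \label{eqn:det}
    \frac{\det V_t}{\lambda^d} \leq \Big( 1 + \frac{(t-1)D^2}{4\lambda} \Big)^d \leq \Big( \frac{T}{2} \Big)^d.
\end{equation}

\subsection{Confidence Sets}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
    Fix a row $i$, write $a = a_i$ and $\hat{a}_t = \hat{a}_{t,i}$, and suppose $\rho > 0$.\footnote{If $\rho = 0$, the noise vanishes and $a - \hat{a}_t = \lambda V_t^{-1} a$. Then $\|a - \hat{a}_t\|_{V_t}^2 \leq \lambda S^2$, which is \eqref{eqn:ellipsoid}.}
    Completing the square in the ridge objective gives
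    \[
        L_t(\theta) := \lambda \|\theta\|^2 + \sum_{r<t} (y_{r,i} - \theta^\top x_r)^2 = L_t(\hat{a}_t) + \|\theta - \hat{a}_t\|_{V_t}^2,
    \]
    and so, by the Gaussian integral,
    \[
        M_t := \int_{\Rb^d} \exp\Big( \frac{L_t(a) - L_t(\theta)}{2\rho^2} \Big) \frac{\mathrm{d}\theta}{(2\pi\rho^2)^{d/2}}
        = \frac{\exp\big( \|a - \hat{a}_t\|_{V_t}^2 / (2\rho^2) \big)}{\sqrt{\det V_t}}.
    \]
    Passing from $t$ to $t+1$ multiplies the integrand by $\exp\big( (2 u \epsilon_{t,i} - u^2)/(2\rho^2) \big)$, where $u = (\theta - a)^\top x_t$.
    By Assumption~\ref{ass:noise}, this factor has mean at most $1$ given $\Fc_t$.
    Integrating over $\theta$ shows that $(M_t)$ is a nonnegative supermartingale, and $M_1 = \lambda^{-d/2} \exp(\lambda \|a\|^2/(2\rho^2))$.
    By Ville's inequality and then \eqref{eqn:det}, with probability at least $1 - \delta/n$, for all $t \in [T]$,
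    \begin{equation}
        \label{eqn:ellipsoid}
        \|a - \hat{a}_t\|_{V_t}^2 \leq \lambda S^2 + \rho^2 \Big( \log \frac{\det V_t}{\lambda^d} + 2 \log \frac{n}{\delta} \Big) \leq \beta_t^2.
    \end{equation}
    By Cauchy--Schwarz, this implies $|a^\top x - \hat{a}_t^\top x| \leq w_t(x)$ for all $x$.
    A union bound over the $n$ rows gives both inclusions.
\end{proof}

\subsection{Term I (Cost of Safety)}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
    Let $P = \{s,\dots,\ell\}$ and $t \in P$.
    The segment from the origin to $\xtil_t$ lies in $\Xc$.
    So if $\gamma_t < 1$, then by maximality one of the inequalities defining $\Yc_s^p$, say the $i$th, is tight at $x_t$.
    Since $x_t = \gamma_t \xtil_t$ and $\xtil_t \in \Yc_s^o$,
    \[
        b_i = \hat{a}_{s,i}^\top x_t + w_s(x_t)
        = \gamma_t \big( \hat{a}_{s,i}^\top \xtil_t - w_s(\xtil_t) \big) + 2 w_s(x_t)
        \leq \gamma_t b_i + 2 w_s(x_t).
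    \]
    Hence
    \begin{equation}
        \label{eqn:gamma}
        1 - \gamma_t \leq \frac{2 \beta_T}{\bmin} \|x_t\|_{V_s^{-1}},
    \end{equation}
    which also holds when $\gamma_t = 1$.

    Next, let $M = V_s^{-1/2} (V_\ell - V_s) V_s^{-1/2}$.
    Its eigenvalues $\mu_k$ are nonnegative, so $1 + \sum_k \mu_k \leq \prod_k (1+\mu_k)$.
    As round $\ell$ passed the determinant test,
    \begin{equation}
        \label{eqn:trace}
        1 + \sum_{t=s}^{\ell-1} \|x_t\|_{V_s^{-1}}^2 = 1 + \tr M \leq \det(I + M) = \frac{\det V_\ell}{\det V_s} \leq 2.
    \end{equation}
    The last round has $\|x_\ell\|_{V_s^{-1}}^2 \leq D^2/(4\lambda) \leq 1/4$, so $\sum_{t \in P} \|x_t\|_{V_s^{-1}}^2 \leq 5/4$.
    The Lipschitz property, \eqref{eqn:gamma} and Cauchy--Schwarz now give
    \[
        \mathrm{Term\ I} \leq \frac{DG}{2} \sum_{t \in P} (1 - \gamma_t)
        \leq \frac{DG\beta_T}{\bmin} \sum_{t \in P} \|x_t\|_{V_s^{-1}}
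        \leq \Csafe \sqrt{|P|}. \qedhere
    \]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let $P_1,\dots,P_N$ be the phases.
    The determinant starts at $\lambda^d$ and at least doubles from the start of one phase to the start of the next.
    Thus \eqref{eqn:det} gives $2^{N-1} \leq (T/2)^d$, and so $N \leq d \log_2 T$.

    On the event of Lemma~\ref{lem:conf}, every action lies in $\Yc$, and $x^\star$ lies in every optimistic set.
    Sum \eqref{eqn:split} over the phases, using Lemma~\ref{lem:phase} for Term~I and Definition~\ref{def:reg} for Term~II.
    By Cauchy--Schwarz,
    \[
        R_T - \sum_{t=1}^T Z_t \leq (\Csafe + C_\Ac) \sum_{j=1}^N \sqrt{|P_j|} \leq (\Csafe + C_\Ac) \sqrt{d T \log_2 T}.
    \]
    Finally, $f_t$ and $p_t$ are determined by the past, and $f_t$ varies by at most $DG$ over $\Xc$.
    Azuma--Hoeffding therefore gives $\sum_t Z_t \leq DG \sqrt{T \log(1/\delta)/2}$ with probability at least $1-\delta$.
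    The two events hold together with probability at least $1 - 2\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:one} (The One-dimensional Case)}
\label{app:one}

\begin{proof}
    Take $\Xc = [0,1/2]$, $A = S = D = G = \lambda = 1$ and $b = 1/4$, and put $c = 1/100$.
    On an interval containing $c$, let $\Ac$ be projected gradient descent started at $c$, with step size $1/\sqrt{k}$ in its $k$th round.
    Its regret after $\tau$ rounds is at most $\frac32 \sqrt{\tau}$ \citep{zinkevich2003online}.
    On other sets, let $\Ac$ be any algorithm satisfying Definition~\ref{def:reg}, such as Hedge on a fine net.

    If every action equals $c$, then $V_t = 1 + (t-1)c^2$, so phases start along an infinite sequence of rounds that depends only on $c$.
    Let $m+1$ be a large member of this sequence, and set
    \[
        T = m+2, \qquad \delta = 2^{-m-2}, \qquad \rho = 10/\sqrt{m}.
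    \]
    Let $f_{m+1}(x) = -x$, and let all other costs be zero.
    Let the $\epsilon_t$ be independent and uniform on $\{-\rho,\rho\}$, which satisfies Assumption~\ref{ass:noise}.
    As $m \to \infty$,
    \[
        \beta^\circ_{m+1} = 1 + 10 \sqrt{\frac{\log(m+1) + (m+2)\log 2}{m}} \longrightarrow 1 + 10\sqrt{\log 2} < 9.5,
    \]
    so we may assume that $\beta_s^\circ \leq 9.5$ for all $s \leq m+1$.

    Consider the event $\epsilon_1 = \dots = \epsilon_m = -\rho$, which has probability $2^{-m} = 4\delta$.
    On this event, $x_t = c$ for all $t \leq m+1$, by induction over the phases.
    Indeed, a phase starting in round $s \leq m+1$ has $\hat{A}_s = (s-1)c(c-\rho)/V_s \leq 1$ and $V_s \geq 1$, so $\hat{A}_s c + w_s(c) \leq 10.5\,c < b$.
    The intervals $\Yc_s^p \subseteq \Yc_s^o$ therefore contain $c$, and zero costs leave $\Ac$ at $c$.

    In particular, a phase starts in round $s = m+1$, and
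    \[
        \sqrt{V_s}\,(1 - \hat{A}_s) = \frac{1 + 10 c \sqrt{m}}{\sqrt{1 + m c^2}} \longrightarrow 10.
    \]
    For large $m$ this exceeds $\beta_s^\circ$.
    Then $\hat{A}_s + \beta_s^\circ/\sqrt{V_s} < 1$, so the right endpoint of $\Yc_s^p$ is larger than $1/4$.
    The cost $f_{m+1}$ moves $\Ac$ to the right endpoint of $\Yc_s^o$.
    Round $m+2$ belongs to the same phase, because $V_s + c^2 \leq 2V_s$.
    Hence $x_{m+2}$ is the right endpoint of $\Yc_s^p$, and $A x_{m+2} > b$.
\end{proof}

\end{document}
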